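# Learning Multi-Attribute Differential Graphs of Dense Networks by Penalized Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two Gaussian graphical models, both possibly dense, differ in a few edges. The difference of their precision matrices is to be estimated from far fewer samples than variables. Likelihood methods are commonly held to need both graphs to be sparse, and the D-trace loss is used instead. We show that they need no such assumption. The common part of the two matrices can be profiled out in closed form, and the resulting convex loss remains finite for singular sample covariances. With a log-sum penalty and a fixed number of attributes, *every* stationary point attains the minimax rate in high dimensions. This requires no side constraint, no irrepresentability condition and no bound on the largest covariance eigenvalue. Under an amplitude condition there is exactly one stationary point. It recovers the differential graph and asymptotically attains the Cramér–Rao bound for known support. The fused graphical lasso with a small sparsity penalty is also shown to be minimax for the difference of two dense graphs. By contrast, the D-trace loss with a log-sum or SCAD penalty is unbounded below in high dimensions. Even on the true support, its squared error can be too large by a factor of nearly the number of changed entries.

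## I. Introduction

A Gaussian graphical model records conditional independence in the zero pattern of a precision matrix. In a multi-attribute model [2], each of $p$ nodes carries $m$ variables and each edge corresponds to an $m\times m$ block. For two populations with precision matrices $\Omega_x^*$ and $\Omega_y^*$, the differential graph has an edge wherever $\Delta^*=\Omega_y^*-\Omega_x^*$ has a nonzero block. In the case of interest, $\Delta^*$ is sparse, the two matrices are dense, and the sample size $n$ is far below $mp$. Neither matrix can then be estimated on its own.

Tugnait [1] adds a group log-sum or smoothly clipped absolute deviation (SCAD) penalty to the D-trace loss
$$L_D(\Delta)=\tfrac12\operatorname{tr}(\hat\Sigma_x\Delta\hat\Sigma_y\Delta^\top)-\operatorname{tr}\big(\Delta(\hat\Sigma_x-\hat\Sigma_y)\big),\tag{1}$$
where $\hat\Sigma_x,\hat\Sigma_y$ are the sample covariances. The aim is an objective that avoids the bias of the lasso and still has a unique minimizer, which identifies the graph. As is usual in this literature, [1] sets aside joint likelihood methods such as the fused graphical lasso [3] on the ground that they need each precision matrix to be sparse.

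When $n<mp$, the objective of [1] has no minimizer (Proposition 1). We show that the likelihood achieves the stated aim, however dense the two graphs are.

### A. Related Work

Direct estimation of $\Delta^*$ was developed in [4]–[6] and extended to multi-attribute data in [7]. These estimators rest on the linear equation $\Sigma_x^*\Delta^*\Sigma_y^*=\Sigma_x^*-\Sigma_y^*$, as does the recent debiased procedure of [10]. For $m=1$ and $s$ changed entries, Cai and Zhang [8] obtain the Frobenius rate $\sqrt{s\ln p/n}$ when the covariance spectra and $\|\Delta^*\|_F$ are bounded. Without an upper bound on the spectra, Zhao, Ma and Kolar [9] obtain this rate times an entrywise $\ell_1$ bound on the change, for $n\gg s^2\ln p$. The analyses of joint likelihood estimators that we know of, such as [14] and the multi-task step of [9], assume that the individual graphs are sparse.

Non-convex penalties for differential graphs appear in [1] and [11]. The general theory of Loh and Wainwright [12], [13] covers stationary points inside a constraint set whose radius must be chosen to contain the unknown parameter. Unboundedness of penalized quadratic losses has been noted for score matching in [16].

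Profiling out a common baseline is an old idea; for a nonparametric baseline it yields logistic regression [15]. Our proofs use self-concordance as in [22], Maurey's sampling argument as in [23], and the counting of polynomial sign patterns as in [24]. The proof of Theorem 3 adapts the witness construction of [13] and the contraction argument of [20], [21].

### B. Our Contributions

We derive the profile likelihood of $\Delta$ in closed form and prove three results about it.

1. The fused graphical lasso estimates the difference of two dense precision matrices at the minimax rate (Theorem 1).
2. With the log-sum penalty, the unconstrained objective is coercive and all of its stationary points are accurate (Theorem 2).
3. Under an amplitude condition, the stationary point is unique, has the correct support and is asymptotically efficient (Theorem 3).

The second result is the central one. For $2n<mp$ the Hessian is singular everywhere, so a global argument is needed to exclude distant stationary points. Two examples show that the first and third results fail for D-trace estimators with the correct signed support, and that coercivity fails for the D-trace loss and for SCAD.

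### C. Outline and Notation

Sec. II introduces the loss and Sec. III gives two algorithms. The theorems are stated in Sec. IV and the examples are in Sec. V. Proofs of the theorems are in Appendices A–C.

We work with symmetric $mp\times mp$ matrices and the trace inner product. The operator norm is $\|\cdot\|$ and the entrywise product is $\circ$. Scalar functions act on symmetric matrices through their eigenvalues. For $e=(k,\ell)\in[p]^2$, $H^{(e)}$ is the corresponding block and $|H|_e=\|H^{(e)}\|_F$. We write $|H|_1=\sum_e|H|_e$, $|H|_\infty=\max_e|H|_e$, and $|H|_0$ for the number of nonzero blocks. For $F\subseteq[p]^2$, $H_F$ keeps the blocks in $F$ and sets the others to zero. For a set $A$ of nodes, $H[A]$ is the principal submatrix on those nodes.

## II. Penalized Profile Likelihood

We observe two independent i.i.d. samples of size $n$, from $N(0,\Sigma_x^*)$ and $N(0,\Sigma_y^*)$. Unequal samples can be trimmed to the smaller size, which is also the size that enters the bounds of [1]. Put
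$$\hat\Sigma=\tfrac12(\hat\Sigma_x+\hat\Sigma_y),\qquad \hat B=\tfrac12(\hat\Sigma_x-\hat\Sigma_y),\qquad\Sigma^*=\tfrac12(\Sigma_x^*+\Sigma_y^*).$$
Up to scale and a constant, the negative log-likelihood is
$$\mathcal N(\Omega_x,\Omega_y)=\sum_{z\in\{x,y\}}\big[\operatorname{tr}(\hat\Sigma_z\Omega_z)-\ln\det\Omega_z\big].$$
Define
$$\psi(u)=\sqrt{1+u^2}-1-\ln\frac{1+\sqrt{1+u^2}}2,\qquad h(u)=\psi'(u)=\frac u{1+\sqrt{1+u^2}}.$$
For $M=GG^\top\succeq0$, let
$$\Psi_M(\Delta)=\operatorname{tr}\psi(G^\top\Delta G),\qquad\text{so that}\qquad\nabla\Psi_M(\Delta)=G\,h(G^\top\Delta G)\,G^\top.\tag{2}$$
Since $\psi(0)=0$, the value depends only on the nonzero eigenvalues of $\Delta M$. Any factor $G$, square or not, may therefore be used. Our loss is
$$L(\Delta)=\Psi_{\hat\Sigma}(\Delta)-\operatorname{tr}(\hat B\Delta).\tag{3}$$

*Lemma 1.*

(i) Let $M\succ0$. There is exactly one pair $W_x,W_y\succ0$ with $W_x+W_y=2M$ and $W_y^{-1}-W_x^{-1}=\Delta$. It is $W_x=M+\nabla\Psi_M(\Delta)$, $W_y=M-\nabla\Psi_M(\Delta)$.

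(ii) If $\hat\Sigma\succ0$, then
$$\min_{\Omega_y-\Omega_x=\Delta}\mathcal N(\Omega_x,\Omega_y)=L(\Delta)+2\ln\det\hat\Sigma+2mp.$$

(iii) If $M\succeq0$ and $\Delta$ vanishes outside $A\times A$, then $\Psi_M(\Delta)=\Psi_{M[A]}(\Delta[A])$. $\bullet$

The only term in (ii) that diverges as $\hat\Sigma$ becomes singular does not involve $\Delta$. Thus (3) extends the profile likelihood continuously to every sample size. We minimize
$$L_\lambda(\Delta)=L(\Delta)+\sum_e\rho(|\Delta|_e)\tag{4}$$
over all symmetric $\Delta$. Here $\rho(0)=0$, $\rho'(0)=\lambda$, and $\rho'$ is non-negative, non-increasing and $\mu$-Lipschitz on $[0,\infty)$. This covers the three penalties of [1]:

- *Lasso:* $\rho(u)=\lambda u$, with $\mu=0$.
- *Log-sum* [17]: $\rho(u)=\lambda\epsilon\ln(1+u/\epsilon)$, with $\mu=\lambda/\epsilon$.
- *SCAD* [18]: $\rho'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$, with $\mu=1/(a-1)$.

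A matrix $\Delta$ is *stationary* if $-\nabla L(\Delta)^{(e)}=\rho'(|\Delta|_e)Z^{(e)}$ for every $e$, where $Z^{(e)}$ is a subgradient of $\|\cdot\|_F$ at $\Delta^{(e)}$.

We also study the block form of the fused graphical lasso,
$$\min_{\Omega_x,\Omega_y\succ0}\ \mathcal N(\Omega_x,\Omega_y)+\gamma\big(|\Omega_x|_1+|\Omega_y|_1\big)+\lambda|\Omega_y-\Omega_x|_1.\tag{5}$$
Nothing below changes if the diagonal is left out of the $\gamma$-term, as in [3].

## III. Optimization

Both schemes used in [1] apply to (4).

### A. Local Linear Approximation (LLA)

Following [19], start from $\Delta_0=0$ and iterate
$$\Delta_{j+1}\in\arg\min_\Delta\ L(\Delta)+\sum_e\rho'(|\Delta_j|_e)\,|\Delta|_e.\tag{6}$$
Each step is a convex problem, and $\Delta_1$ is the lasso solution.

### B. Proximal Gradient Descent (PGD)

As in [25], write $L_\lambda=\tilde L+\lambda|\cdot|_1$. Each iteration takes a gradient step on $\tilde L$ of length $\alpha=\|\hat\Sigma\|^{-2}$ and then soft-thresholds every block at level $\alpha\lambda$. Using the data matrix as the factor in (2), one iteration costs $O(n(mp)^2+n^3)$ operations.

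The function $\tilde L-L$ is concave and continuously differentiable. Also, $\nabla L$ is $\frac12\|\hat\Sigma\|^2$-Lipschitz because $0<h'\le\frac12$. Hence an iteration from $\Delta$ to $\Delta^+$ lowers $L_\lambda$ by at least $\|\Delta^+-\Delta\|_F^2/(2\alpha)$. If $L_\lambda$ is coercive, the iterates are bounded and all their limit points are stationary.

## IV. Theoretical Analysis

Our standing assumption is that $p\ge2$, $\Delta^*\ne0$, and for $z\in\{x,y\}$,
$$\Sigma_z^*\succeq\phi I,\qquad\|\Sigma_z^{*(kk)}\|\le1\quad\text{for all }k.\tag{7}$$
The second condition fixes the scale, so $0<\phi\le1$. The largest eigenvalue may be of order $p$, as it is in factor models.

Let $S=\{e:|\Delta^*|_e>0\}$, $s=|S|$ and $\beta=\min_{e\in S}|\Delta^*|_e$. Let $T$ be the set of nodes that occur in $S$, and $t=|T|\le s$. With $\sigma_i$ the eigenvalues of $\Sigma_x^*\Omega_y^*$, define
$$\nu=\sum_i|\ln\sigma_i|,\qquad\mathcal J=\sum_i\ln\frac{(1+\sigma_i)^2}{4\sigma_i}.\tag{8}$$
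Both measure the size of the change. The matrix $\Sigma^{*1/2}\Delta^*\Sigma^{*1/2}$ has rank at most $mt$ and eigenvalues $\sinh(\ln\sigma_i)$. Therefore $\mathcal J\le\nu\le\sqrt m\,|\Delta^*|_1$. If $\Sigma^*\preceq\kappa I$, then also
$$\nu\le\kappa\sqrt{mt}\,\|\Delta^*\|_F,\qquad\mathcal J\le\kappa^2\|\Delta^*\|_F^2.\tag{9}$$

Fix $\tau>0$. The abbreviation w.h.p. means with probability at least $1-p^{-\tau}$. The constants $C,c,C_0,c_0$ depend only on $\tau$; $C_0$ is sufficiently large and $c_0$ sufficiently small. All three theorems assume (7) and
$$C_0\left(\sqrt{\frac{m^2+\ln p}n}+\frac{\nu(m+\ln p)}n\right)\le\lambda\le\frac{c_0\phi}{\sqrt s}.\tag{10}$$

*Theorem 1.* W.h.p., (4) with the lasso penalty has a minimizer, and every minimizer satisfies
$$\|\hat\Delta-\Delta^*\|_F\le C\sqrt s\,\lambda/\phi^2.\tag{11}$$
The same bound holds for $\hat\Delta=\hat\Omega_y-\hat\Omega_x$, for every solution of (5) with $0\le\gamma\le c_0\phi^2\lambda/s$. $\bullet$

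*Remark 1. Convergence Rate.* Fix $\phi$. If $n\gtrsim s(m^2+\ln p)+\nu^2\ln p$, we may take $\lambda\asymp\sqrt{(m^2+\ln p)/n}$, which involves no unknown parameter. The squared error is then $O(s(m^2+\ln p)/n)$.

This is the minimax order for $2\le s\le p$ and $\phi\le1/3$. Indeed, take $\Omega_x^*=2I$ and $\|\Delta\|_F\le1$. The Kullback–Leibler divergences are at most $Cn\|\Delta-\Delta'\|_F^2$, so the usual Fano argument for group sparsity [26] applies.

Now let $m=1$. By (9), we recover the rate and sample size of [8] on the class considered there. Since $\nu\le s/\phi$, we also remove the $\ell_1$ factor from the bound of [9] at the same sample size. $\square$

*Theorem 2.* Let $\rho$ be the log-sum penalty, with
$$\lambda\ge C_0\sqrt{\frac{m^2\ln n+\ln p}n},\qquad\frac\lambda\epsilon\le\frac{c_0\phi^2}{1+\mathcal J}.\tag{12}$$
Then w.h.p. the following hold.

(i) $L_\lambda$ is coercive, and every stationary point of $L_\lambda$ satisfies (11).

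(ii) If also $\Sigma^*\preceq\kappa I$ and $\kappa\sqrt s\,\lambda\le c_0\phi$, then $L_\lambda$ has exactly one stationary point. $\bullet$

Theorem 2 needs neither irrepresentability nor a lower bound on $\beta$. The next theorem assumes the latter and makes no use of $\kappa$.

*Theorem 3.* Let $\rho$ be any penalty as in Sec. II with
$$\mu\le c_0\phi^2,\qquad\lambda\ge C_0m^2t^2/n,\qquad\sqrt s\,\rho'(\beta/2)\le c_0\phi\lambda.\tag{13}$$

(i) W.h.p., $L_\lambda$ has a stationary point $\hat\Delta$ with support exactly $S$ and $|\hat\Delta-\Delta^*|_\infty\le\lambda/\phi$. The iterates (6) exist and satisfy $\|\Delta_j-\hat\Delta\|_F\le C2^{-j}\sqrt s\,\lambda/\phi^2$ for $j\ge1$.

(ii) If $\rho$ is the log-sum penalty and (12) holds, then w.h.p. $\hat\Delta$ is the only stationary point. It is then the global minimizer, and PGD converges to it from every initial point.

(iii) Consider a sequence of problems in which $p\to\infty$, $m^2t^2/\sqrt n\to0$ and $\sqrt{ns}\,\rho'(\beta/2)/\phi\to0$. For any nonzero deterministic symmetric matrices $U$ supported on $S$,
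$$\langle U,\hat\Delta-\Delta^*\rangle\big/\sqrt{\mathrm{CR}(U)}\ \xrightarrow{d}\ N(0,1).$$
Here $\mathrm{CR}(U)$ is the Cramér–Rao bound for $\langle U,\Delta^*\rangle$ when $S$ is known and $\Omega_x^*$ is not. $\bullet$

*Remark 2. The Log-Sum Penalty.* Here $\rho'(\beta/2)\le2\lambda\epsilon/\beta$, so all the conditions on $\epsilon$ hold if
$$\frac{(1+\mathcal J)\lambda}{c_0\phi^2}\le\epsilon\le\frac{c_0\phi\beta}{2\sqrt s}.$$
For fixed $m,s,\phi,\beta$, this interval is non-empty once $n\gtrsim\ln p$. With $\epsilon\asymp\lambda\asymp\sqrt{\ln(np)/n}$, the estimator is efficient when $\ln p=o(\sqrt n)$. The second condition in (12) has the form proposed in [1, Theorem 2], apart from the factor $c_0/(1+\mathcal J)$. $\square$

*Remark 3. SCAD.* With $a\asymp\phi^{-2}$, the last condition in (13) holds when $\beta\ge2a\lambda$. For fixed $\phi$ and $n\gtrsim m^2t^4+(s+\nu^2)\ln p$, exact recovery thus needs only $\beta\gtrsim\sqrt{(m^2+\ln p)/n}$. In comparison, [1, Theorem 1] asks for irrepresentability and for $\beta$ of order at least $sm\sqrt{\ln p/n}$. For SCAD our guarantee concerns the limit of (6). Proposition 1 shows that it cannot concern a global minimizer when $n<mp$. $\square$

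## V. Examples

### A. Objectives Without a Minimizer

*Proposition 1.* Let $n<mp$. Almost surely:

(i) $L_D(\Delta)+\sum_e\rho(|\Delta|_e)$ is unbounded below if $\rho(u)=o(u)$ as $u\to\infty$.

(ii) $L_\lambda$ is unbounded below if $\rho(u)=o(\ln u)$. $\bullet$

*Proof.* Choose a unit vector $v\in\ker\hat\Sigma_y$ as a function of the $y$-sample. By independence, $b=\frac12v^\top\hat\Sigma_xv>0$ almost surely. Then
$$L_D(uvv^\top)=-2bu,\qquad L(uvv^\top)=\psi(bu)-bu=-\ln u+O(1),$$
while the penalty is at most $p^2\rho(u)$. $\blacksquare$

Part (i) covers both log-sum and SCAD. So Lemma 1(i) and Theorem 2 of [1], which assert global strong convexity of (1) and a unique minimizer, cannot hold when $n<mp$. Part (ii) shows that the logarithmic growth of the penalty in Theorem 2 is the slowest possible.

### B. Inefficiency of the D-Trace Loss

Let $m=1$, $p=s$, $\Sigma_x^*=\frac12(I+\mathbf 1\mathbf 1^\top)$ and $\Delta^*=I$. Then $\Sigma_y^*$ has eigenvalue $(s+1)/(s+3)$ on $\mathbf 1$ and $1/3$ on $\mathbf 1^\perp$. Thus (7) holds with $\phi=1/3$, and for large $n$ Theorem 1 gives squared error $O(s\ln s/n)$.

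*Proposition 2.* Fix a sufficiently large $s$ and let $n\to\infty$. Use any penalty of Sec. II with $\mu\le1$ and any $\lambda$. With lower limiting probability at least $1/4$, every stationary point of the penalized D-trace loss with the sign pattern of $\Delta^*$ satisfies $\|\hat\Delta-\Delta^*\|_F^2\ge cs^2/n$. $\bullet$

*Proof.* Write $\hat\Delta=I+\operatorname{diag}(z)$, and let $w$ be the diagonal of $\nabla L_D(I)$. Stationarity gives
$$(\hat\Sigma_x\circ\hat\Sigma_y)z+w+\rho'(\mathbf 1+z)=0.$$
Let $P$ be the projector onto $\mathbf 1^\perp$. Then $\|P\rho'(\mathbf 1+z)\|\le\|z\|$, and $\|\Sigma_x^*\circ\Sigma_y^*\|\le1$ by Schur's inequality. Hence $\|Pw\|\le3\|z\|$ with probability tending to one.

By the delta method, $\sqrt n\,Pw$ converges to a centered Gaussian vector. The $y$-sample contributes to its covariance the covariance of
$$P\operatorname{diag}\big((\Sigma_x^*+I)yy^\top\big)=\tfrac32P(y\circ y)+\tfrac12(\mathbf 1^\top y)Py.$$
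The first term has total variance at most $9s/2$. Since $\mathbf 1^\top y$ and $Py$ are independent, the second has total variance $s(s^2-1)/(12(s+3))$. The limit therefore has expected squared norm at least $cs^2$. A centered Gaussian vector $g$ satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. By the Paley–Zygmund inequality, $\|g\|^2>0.1\,\mathbb E\|g\|^2$ with probability at least $0.27$. $\blacksquare$

## VI. Conclusions

Dense individual graphs are no obstacle to likelihood estimation of a sparse differential graph. The profile likelihood is explicit and convex. With the log-sum penalty it gives an unconstrained objective whose only stationary point, under the conditions of Theorem 3(ii), recovers the graph and is asymptotically efficient under those of Theorem 3(iii). We do not claim that the conditions involving $\nu$, $\mathcal J$ and $t$ are sharp, and efficiency is proved only for equal sample sizes.

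## Appendix A: Technical Lemmas and Proof of Theorem 1

The generic constants $C,c$ never depend on $C_0,c_0$, which are chosen last. A bounded number of events that hold w.h.p. are combined by increasing $\tau$. Put
$$f(u)=uh(u)=\sqrt{1+u^2}-1,\qquad\omega(u)=\frac1{1-h(u)^2}=\frac{1+\sqrt{1+u^2}}2.$$
Then $\psi=f-\ln\omega$, and $h$ is the inverse of $b\mapsto2b/(1-b^2)$ on $(-1,1)$.

*Proof of Lemma 1.* Let $D=M^{1/2}\Delta M^{1/2}$. A positive definite pair with sum $2M$ has the form $M^{1/2}(I\pm B)M^{1/2}$ with $\|B\|<1$. The remaining equation reads $2B(I-B^2)^{-1}=D$, that is, $B=h(D)$. This proves (i).

The problem in (ii) is convex, with optimality condition $\Omega_x^{-1}+\Omega_y^{-1}=2\hat\Sigma$. Substituting the solution from (i) gives the value
$$\operatorname{tr}\big(2\omega(D)-\ln\omega(D)\big)-\operatorname{tr}(\hat B\Delta)+2\ln\det\hat\Sigma,$$
and $2\omega-\ln\omega=\psi+2$. For (iii), $\Delta M$ and $\Delta[A]M[A]$ have the same nonzero eigenvalues. $\blacksquare$

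If $A\supseteq T$, the Schur complement formula gives
$$\Sigma_y^*[A]^{-1}-\Sigma_x^*[A]^{-1}=\Delta^*[A],\tag{14}$$
because $\Omega_x^*$ and $\Omega_y^*$ agree outside $A\times A$.

Let $\|H\|_\Delta^2=\nabla^2\Psi_M(\Delta)[H,H]$. Let $d_i$ be the eigenvalues of $D=M^{1/2}\Delta M^{1/2}$, and let $\tilde H$ be $M^{1/2}HM^{1/2}$ in an eigenbasis of $D$. The Hessian is given by the divided differences of $h$, which lie in $(0,\frac12]$:
$$\|H\|_\Delta^2=\sum_{i,j}\frac{\tilde H_{ij}^2}{2\omega(d_i)\omega(d_j)\big(1+h(d_i)h(d_j)\big)}\le\tfrac12\|M^{1/2}HM^{1/2}\|_F^2.\tag{15}$$

The function $\operatorname{tr}\psi(D)$ is the Fenchel conjugate of $-\ln\det(I-B)-\ln\det(I+B)$. The latter is standard self-concordant, and conjugation preserves this property [27, Sec. 2.4]. Hence [28, Theorems 4.1.6 and 4.1.7] give, for $r=\|H\|_\Delta$,
$$\langle\nabla\Psi_M(\Delta+H)-\nabla\Psi_M(\Delta),H\rangle\ge r^2/(1+r),\tag{16}$$
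$$\Psi_M(\Delta+H)-\Psi_M(\Delta)-\langle\nabla\Psi_M(\Delta),H\rangle\ge r-\ln(1+r)\ge r/2-1,\tag{17}$$
$$\tfrac12\|\cdot\|_\Delta\le\|\cdot\|_{\Delta+H}\le2\|\cdot\|_\Delta\qquad\text{if }r\le\tfrac12.\tag{18}$$
These hold for singular $M$ too, since $\Psi_M$ is $\operatorname{tr}\psi$ composed with a linear map.

*Lemma 2.* Let $q\ge1$ be an integer and $M\succeq0$. Suppose that $\frac12\Sigma^*[A]\preceq M[A]\preceq2\Sigma^*[A]$ whenever $|A|\le t+2q$.

(i) If $H$ has at most $q$ nonzero blocks on or above the diagonal, then $\phi\|H\|_F\le4\|H\|_{\Delta^*}$.

(ii) Every $H$ satisfies $\phi\|H\|_F\le4\|H\|_{\Delta^*}+12|H|_1/\sqrt q$. $\bullet$

*Proof.* (i) By Lemma 1(iii), we may restrict all matrices to the union $A$ of $T$ and the nodes of $H$. With $D=M^{1/2}\Delta^*M^{1/2}$, put $\bar\Omega(M)=M^{-1/2}\omega(D)M^{-1/2}$. Since $|h|<1$, (15) gives
$$\|H\|_{\Delta^*}^2\ge\tfrac14\operatorname{tr}\big(\bar\Omega(M)^{-1}H\bar\Omega(M)^{-1}H\big).$$
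In terms of the geometric mean $X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$,
$$2\bar\Omega(M)=M^{-1}+M^{-1}\#\big(M^{-1}+\Delta^*M\Delta^*\big).$$
This mean is homogeneous and monotone in both arguments [29, Ch. 4], so $\bar\Omega(M)\preceq2\bar\Omega(\Sigma^*)$. By Lemma 1(i) and (14),
$$2\bar\Omega(\Sigma^*)=\Sigma_x^*[A]^{-1}+\Sigma_y^*[A]^{-1}\preceq(2/\phi)I.$$
Hence $\|H\|_{\Delta^*}^2\ge\phi^2\|H\|_F^2/16$.

(ii) Write $H=\sum_ic_iU_i$, where $c_i\ge0$ and each $U_i$ is symmetric, has unit Frobenius norm, and is supported on one pair $\{(k,\ell),(\ell,k)\}$. Then $\bar c=\sum_ic_i\le|H|_1$. Since $\|M[\{k,\ell\}]\|\le4$, (15) gives $\|U_i\|_{\Delta^*}^2\le8$.

Let $H'$ be the average of $q$ independent matrices, each equal to $\bar cU_i$ with probability $c_i/\bar c$. Then $\mathbb EH'=H$, and (i) yields
$$\frac{\phi^2}{16}\|H\|_F^2\le\mathbb E\|H'\|_{\Delta^*}^2\le\|H\|_{\Delta^*}^2+\frac8q|H|_1^2.\qquad\blacksquare$$

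*Lemma 3.* In the setting of Lemma 2, let $\|\Delta^\circ-\Delta^*\|_{\Delta^*}\le\frac12$. Suppose that
$$\langle\nabla\Psi_M(\Delta^\circ+H)-\nabla\Psi_M(\Delta^\circ),H\rangle+\tfrac\lambda4|H_{F^c}|_1\le g\|H\|_F,\tag{19}$$
where $0\le g\le\phi/32$ and $\sqrt{|F|}+4g/\lambda\le\phi\sqrt q/24$. Then $\|H\|_{\Delta^*}\le64g/\phi$ and $\|H\|_F\le512g/\phi^2$. $\bullet$

*Proof.* The inner product in (19) is non-negative, so $|H|_1\le(\sqrt{|F|}+4g/\lambda)\|H\|_F$. Put $r=\|H\|_{\Delta^\circ}$. Lemma 2(ii) and (18) give $\phi\|H\|_F\le8\|H\|_{\Delta^*}\le16r$. By (16), $r/(1+r)\le16g/\phi\le\frac12$. Thus $r\le32g/\phi$. $\blacksquare$

We use two standard Gaussian bounds. First, in dimension $j\le cn$, a sample covariance lies between $\frac34$ and $\frac54$ times its mean with probability at least $1-2e^{-cn}$ [30, Ch. 6].

Second, let $E$ be a sample covariance minus its mean, where the mean is $\preceq2I$. Let $\mathcal T$ be a fixed linear map into $\mathbb R^j$ with $\|\mathcal T(\cdot)\|\le\|\cdot\|_F$. Then
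$$\big(\mathbb E\|\mathcal T(E)\|^r\big)^{1/r}\le C\sqrt{(j+r)/n}\qquad(r\ge1,\ j+r\le n).\tag{20}$$
This follows from Bernstein's inequality for $\langle v,\mathcal T(E)\rangle$, a weighted sum of centered $\chi_1^2$ variables, and a net of $5^j$ unit vectors $v$. We apply it with $r\asymp\ln p$ and Markov's inequality.

Put
$$q_0=\lceil\lambda^{-2}\rceil,\qquad q_1=\big(\phi/(400\lambda)\big)^2.$$
By (10), $s\le q_1$ and $n\ge C_0^2(m^2+\ln p)/\lambda^2$.

*Lemma 4.* W.h.p., both of the following hold.

(i) $\frac34\Sigma^*[A]\preceq\hat\Sigma[A]\preceq\frac54\Sigma^*[A]$ whenever $|A|\le t+2q_0$.

(ii) $|\nabla L(\Delta^*)|_\infty\le\lambda/8$. $\bullet$

*Proof.* Since $t+2q_0\le5/\lambda^2$, part (i) follows from the first Gaussian bound, applied to each sample, and a union bound over $A$.

For (ii), choose a square $G$ with $GG^\top=\Sigma^*$ and $G^\top\Delta^*G=D=\operatorname{diag}(d_i)$. Let $G_k^\top$ consist of the $m$ rows of $G$ for node $k$, so $\|G_k\|\le1$. By Lemma 1(i), the two populations have covariances $I\pm h(D)$ after multiplication by $G^{-1}$. Write
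$$\hat\Sigma=G(I+E)G^\top,\qquad\hat B=G(h(D)+E')G^\top.$$
Both $E$ and $E'$ obey (20), and
$$\nabla L(\Delta^*)^{(k\ell)}=G_k^\top\big[\nabla\Psi_{I+E}(D)-h(D)-E'\big]G_\ell.\tag{21}$$

Let $\varpi(du)=\pi^{-1}\sqrt{1-u^2}\,du$ on $[-1,1]$, and $z=\sqrt{-1}\,u$. The Stieltjes transform of the semicircle law gives $h(d)=\int d(1+zd)^{-1}\varpi(du)$. Put
$$K=(I+zD)^{-1},\qquad R=DK,\qquad Q=D\big(I+z(I+E)D\big)^{-1}=R(I+zER)^{-1}.$$
Then $\nabla\Psi_{I+E}(D)=\int(I+E)Q(I+E)\,\varpi(du)$. The identities $Q=R-zREQ=R-zQER$ and $K=I-zR$ give
$$(I+E)Q(I+E)=R+(RE+ER-zRER)+KEQEK.$$
The middle term multiplies $E_{ij}$ by the divided difference of $d\mapsto d^2/(1+zd)$ at $d_i,d_j$. Integrating,
$$\nabla\Psi_{I+E}(D)=h(D)+\Theta\circ E+\int KEQEK\,\varpi(du),\tag{22}$$
where $\Theta_{ij}$ is the divided difference of $f$. In particular $|\Theta_{ij}|\le1$. By (20), the terms of (21) that are linear in $E$ and $E'$ are w.h.p. at most $C\sqrt{(m^2+\ln p)/n}$ in Frobenius norm, for all $k,\ell$.

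For the remainder, let $V$ be a diagonal square root of $R$. Then $Q=V(I+zVEV)^{-1}V$ and $|z|\|V\|^2\le1$. At most $mt$ of the $d_i$ are nonzero, and w.h.p. the restriction of $E$ to these coordinates has norm at most $\frac12$. On that event $\|(I+zVEV)^{-1}\|\le2$ for all $u$. The remainder then contributes at most $\Xi_k+\Xi_\ell$ to the norm of (21), where
$$\Xi_k=\int\|VEKG_k\|_F^2\,\varpi(du)=\sum_i\int|R_{ii}|\,\|(EKG_k)_{i\cdot}\|^2\,\varpi(du).$$
Each row $(EKG_k)_{i\cdot}\in\mathbb C^m$ is a linear function of $E$ of norm at most one. Moreover,
$$\int_{-1}^1|R_{ii}|\,du=2\operatorname{arsinh}|d_i|=2|\ln\sigma_i|.$$
Minkowski's inequality and (20) give $(\mathbb E\,\Xi_k^r)^{1/r}\le C\nu(m+r)/n$. Take $r\asymp\ln p$ and use (10). $\blacksquare$

From now on we work on the event of Lemma 4. Unless stated otherwise, Lemmas 2 and 3 are applied with $M=\hat\Sigma$ and $q=q_0$.

Let $|F|\le2q_1$, so that $\lambda\sqrt{|F|}\le\phi/282$. Lemma 2(ii) gives $\phi\|H\|_F\le8\|H\|_{\Delta^*}+24\lambda|H_{F^c}|_1$. Combining this with (17) and Lemma 4(ii), we obtain, for every $H$,
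$$L(\Delta^*+H)+\tfrac\lambda2|H_{F^c}|_1\ge L(\Delta^*)+\tfrac\phi{200}\|H\|_F-1.\tag{23}$$

*Proof of Theorem 1.* The lasso objective is coercive by (23) with $F=S$.

For a solution of (5), put $W_z=\hat\Omega_z^{-1}$ and $M=\frac12(W_x+W_y)$. The optimality conditions are
$$W_x=\hat\Sigma_x+\gamma Z_x-\lambda Z,\qquad W_y=\hat\Sigma_y+\gamma Z_y+\lambda Z,$$
with $|Z_x|_\infty,|Z_y|_\infty\le1$ and $Z\in\partial|\hat\Delta|_1$. The fusion term cancels in $M$. Lemma 1(i) therefore gives
$$M=\hat\Sigma+\Gamma,\qquad\nabla\Psi_M(\hat\Delta)=\hat B+\Gamma'-\lambda Z,\qquad|\Gamma|_\infty,|\Gamma'|_\infty\le\gamma.\tag{24}$$
A lasso minimizer of (4) satisfies (24) with $\Gamma=\Gamma'=0$, so we treat both cases together.

Take $q=\lceil216^2s/\phi^2\rceil\le q_0$. If $|A|\le t+2q$, then $\|\Gamma[A]\|_F\le|A|\gamma\le\phi/4$. So every matrix on the segment from $\hat\Sigma$ to $M$ satisfies the hypothesis of Lemma 2.

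The expansion (22) can be made about any $M'=GG^\top\succ0$, with $G^\top\Delta^*G$ diagonal. It shows that the derivative of $M'\mapsto\nabla\Psi_{M'}(\Delta^*)$ in the direction $\Gamma$ is $G[\Theta\circ(G^{-1}\Gamma G^{-\top})]G^\top$. Each block of this derivative has Frobenius norm at most
$$\max_k\|M'^{(kk)}\|\cdot\|M'^{-1}\|\,\|\Gamma\|_F.$$
For the block $(k,\ell)$, apply this bound on the nodes $T\cup\{k,\ell\}$, as Lemma 1(iii) permits. Integrating along the segment,
$$|\nabla\Psi_M(\Delta^*)-\hat B-\Gamma'|_\infty\le\frac\lambda8+\frac{4(t+2)\gamma}\phi+\gamma\le\frac\lambda4.$$
With $H=\hat\Delta-\Delta^*$, (24) now gives
$$\langle\nabla\Psi_M(\hat\Delta)-\nabla\Psi_M(\Delta^*),H\rangle\le\tfrac54\lambda|H_S|_1-\tfrac34\lambda|H_{S^c}|_1.$$
Apply Lemma 3 with this $M$ and $q$, and with $\Delta^\circ=\Delta^*$, $F=S$ and $g=2\lambda\sqrt s$. $\blacksquare$

## Appendix B: Proof of Theorem 2

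Let $F(\Delta)=\{e:\rho'(|\Delta|_e)<\lambda/2\}$. Call $\Delta$ *regular* if $|F(\Delta)|\le q_1$. We first show that regular stationary points are accurate, and then that the log-sum objective has no others.

*Lemma 5.* Let $\mu\le c_0\phi^2$. Every regular stationary point satisfies (11), $|S\cup F(\hat\Delta)|\le2s$, and
$$\|\hat\Delta-\Delta^*\|_{\Delta^*}\le C\sqrt s\,\lambda/\phi\le\tfrac12.\qquad\bullet$$

*Proof.* Put $H=\hat\Delta-\Delta^*$ and $F=S\cup F(\hat\Delta)$, so $|F|\le2q_1$. Consider $\langle\nabla L(\hat\Delta)-\nabla L(\Delta^*),H\rangle$ block by block. A block in $F$ contributes at most $2\lambda|H|_e$. Any other block contributes at most $-\frac\lambda4|H|_e$. Lemma 3 thus applies with $g=2\lambda\sqrt{|F|}$, and gives $\|H\|_F\le1024\lambda\sqrt{|F|}/\phi^2$.

For $e\in F\setminus S$ we have $\mu|H|_e\ge\lambda/2$. Hence
$$\lambda\sqrt{|F\setminus S|}\le2\mu\|H\|_F\le2048\,c_0\lambda\sqrt{|F|}.$$
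This forces $|F|\le2s$, and the remaining claims follow from Lemma 3. $\blacksquare$

Let $\operatorname{cl}(u)=\max\{-2,\min\{u,2\}\}$. The next lemma covers the image of an entire subspace, with no bound on the norm of its elements. This is what removes the need for a side constraint.

*Lemma 6.* Let $N\ge3$, and let $\mathcal V$ be a $v$-dimensional space of symmetric $N\times N$ matrices. Then $\{\operatorname{cl}(D):D\in\mathcal V\}$ contains an $N^{-2}$-net, in Frobenius norm, of size at most $N^{Cv}$. $\bullet$

*Proof.* We use the following consequence of cylindrical decomposition [31, Chs. 5 and 7]. Let $\mathcal P$ be a family of $j$ real polynomials of degree at most $N$ in $(\theta,u)\in\mathbb R^v\times\mathbb R$. Then $\mathbb R^v$ can be partitioned into at most $(jN)^{Cv}$ cells such that, on each cell, the ordered list of sign vectors taken by $\mathcal P$ as $u$ traverses $\mathbb R$ is constant. Indeed, the elimination family of $\mathcal P$ has $O(j^2N^3)$ members of degree at most $2N^2$. The list is constant on each connected component of each of its sign conditions, and there are at most $(Cj^2N^5)^v$ such components.

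Let $\chi(u)=\det(uI-D)$ and $\mathsf A(u)=\operatorname{adj}(uI-D)$. If $u$ is an eigenvalue of multiplicity $r$, its spectral projector is $r\mathsf A^{(r-1)}(u)/\chi^{(r)}(u)$, where superscripts here denote derivatives in $u$. Let $z$ range over a grid of mesh $\delta=N^{-5}$ in $[-2,2]$. Let $\mathcal P$ consist of
$$\chi,\qquad\chi^{(r)},\qquad u-z,\qquad r\mathsf A_{ii'}^{(r-1)}-z\chi^{(r)}\qquad(1\le r,i,i'\le N).$$
These are $N^{O(1)}$ polynomials in $u$ and the coordinates of $D\in\mathcal V$.

Two matrices in the same cell have the same number of distinct eigenvalues, with the same multiplicities in increasing order. Their corresponding clipped eigenvalues differ by at most $\delta$, and so do the entries of their corresponding projectors. Their clipped versions therefore differ by at most $3N^2\delta\le N^{-2}$ in Frobenius norm. Choose one matrix from each cell. $\blacksquare$

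Put $\eta^2=(m^2\ln n+\ln p)/n$ and
$$\mathcal R(\Delta)=-\langle\nabla L(\Delta),\Delta\rangle=\operatorname{tr}(\hat B\Delta)-\operatorname{tr}f(\hat\Sigma^{1/2}\Delta\hat\Sigma^{1/2}).$$

*Lemma 7.* W.h.p., every symmetric $\Delta$ satisfies
$$\mathcal R(\Delta)\le C\mathcal J+C\eta\sum_e\min\{|\Delta|_e,\eta\}.\qquad\bullet$$

*Proof. Step 1: clipping.* Let $N=2n$, and let $X$ be the $N\times mp$ data matrix with the $x$-sample on top. Put $\Lambda=\operatorname{diag}(I_n,-I_n)$ and $D=X\Delta X^\top/N$. Then $\mathcal R(\Delta)=\operatorname{tr}(\Lambda D)-\operatorname{tr}f(D)$.

Let $Y=\operatorname{cl}(D)$. Since $\|\Lambda\|=1$, the quantity $\operatorname{tr}(\Lambda(D-Y))$ is at most the sum of $|u|-|\operatorname{cl}(u)|$ over the eigenvalues $u$ of $D$. Checking $|u|\le2$ and $|u|>2$ separately shows that $f(u)-|u|+|\operatorname{cl}(u)|\ge\operatorname{cl}(u)^2/4$. Hence
$$\mathcal R(\Delta)\le\Phi(Y):=\operatorname{tr}(\Lambda Y)-\tfrac14\|Y\|_F^2.$$
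The function $\Phi$ is $2\sqrt N$-Lipschitz in Frobenius norm on $\{\|Y\|\le2\}$.

*Step 2: equal populations.* Let $\mathbb P_0$ be the law under which all rows of $X$ are i.i.d. $N(0,\Sigma^*)$. Under $\mathbb P_0$ we may replace $X$ by $OX$, where $O$ is an independent Haar element of $SO(N)$. Condition on $X$.

For fixed $Y$, the function $O\mapsto\operatorname{tr}(\Lambda OYO^\top)$ has mean zero and is $2\|Y\|_F$-Lipschitz. An $l$-Lipschitz function on $SO(N)$ exceeds its mean by $u$ with probability at most $e^{-cNu^2/l^2}$ [32, Ch. 5]. Since $(u+\|Y\|_F^2/4)^2\ge u\|Y\|_F^2$, for $u>0$ we get
$$\mathbb P\{\Phi(OYO^\top)\ge u\}\le e^{-cNu}.$$
There are at most $p^{2j}$ supports with $j$ blocks. For each of them, $D$ ranges over a space of dimension at most $m^2j$. Take a union bound over $j\ge1$, over the supports, and over the nets of Lemma 6. For any $r>0$, with $\mathbb P_0$-probability at least $1-e^{-r}$,
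$$\mathcal R(\Delta)\le C\big(\eta^2|\Delta|_0+r/n\big)\quad\text{for all }\Delta.$$

*Step 3: change of measure.* In the coordinates of Lemma 4, the true covariances are $\operatorname{diag}(1\pm b_i)$ with $b_i=(\sigma_i-1)/(\sigma_i+1)$. The true law $\mathbb P$ therefore satisfies
$$\mathbb E_0(d\mathbb P/d\mathbb P_0)^2=\prod_i(1-b_i^2)^{-n}=e^{n\mathcal J}.$$
By Cauchy–Schwarz, the exceptional event of Step 2 has $\mathbb P$-probability at most $e^{(n\mathcal J-r)/2}$. Take $r=n\mathcal J+2\tau\ln p$. Then w.h.p.
$$\mathcal R(\Delta)\le C\big(\mathcal J+\eta^2|\Delta|_0\big)\quad\text{for all }\Delta.\tag{25}$$

*Step 4: small blocks.* Fix the data and $\Delta$. Form a random $\Delta'$ by treating the pairs of transposed blocks independently. A pair with $0<|\Delta|_e<\eta$ is multiplied by $\eta/|\Delta|_e$ with probability $|\Delta|_e/\eta$, and is otherwise set to zero. All other blocks are kept. Then
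$$\mathbb E\Delta'=\Delta,\qquad\mathbb E|\Delta'|_0=\sum_e\min\{|\Delta|_e/\eta,1\}.$$
Since $0\le f''\le1$ and $\|\hat\Sigma[\{k,\ell\}]\|\le4$,
$$\mathcal R(\Delta)-\mathbb E\mathcal R(\Delta')\le\tfrac12\mathbb E\|\hat\Sigma^{1/2}(\Delta'-\Delta)\hat\Sigma^{1/2}\|_F^2\le8\eta\sum_{e:\,|\Delta|_e<\eta}|\Delta|_e.$$
Apply (25) to $\Delta'$ and take expectations. $\blacksquare$

We need one more inequality. Let $Z,Z'$ be subgradients of $\|\cdot\|_F$ at $X,X'$, and let $w,w'\ge0$. Monotonicity of the subdifferential gives
$$\langle w'Z'-wZ,X-X'\rangle\le|w-w'|\,\|X-X'\|_F.\tag{26}$$

*Proof of Theorem 2.* (i) Consider the radial derivative
$$\dot L_\lambda(\Delta)=\frac d{du}L_\lambda(u\Delta)\Big|_{u=1}=\sum_e|\Delta|_e\,\rho'(|\Delta|_e)-\mathcal R(\Delta).$$
The log-sum penalty satisfies $u\rho'(u)\ge\frac\lambda2\min\{u,\epsilon\}$. By (12), $\epsilon\ge\lambda\ge C_0\eta$. Lemma 7 thus gives
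$$\dot L_\lambda(\Delta)\ge\frac{\lambda\epsilon}4\,\mathsf s(\Delta)-C\mathcal J,\qquad\text{where }\ \mathsf s(\Delta)=\sum_e\min\{|\Delta|_e/\epsilon,1\}.$$
Also by (12), $\lambda\epsilon q_1\ge(1+\mathcal J)/(400^2c_0)$. Hence $\dot L_\lambda(\Delta)\ge1$ whenever $\mathsf s(\Delta)>q_1$.

At a stationary point $\dot L_\lambda=0$, so $\mathsf s(\hat\Delta)\le q_1$. Since $F(\hat\Delta)=\{e:|\hat\Delta|_e>\epsilon\}$, the point is regular. Lemma 5 gives (11).

For coercivity, let $\mathsf s(\Delta)\le q_1$ and $F=S\cup F(\Delta)$. Then $|\Delta_{F^c}|_1\le\epsilon q_1$. By (23), $L(\Delta)\to\infty$ uniformly on this set as $\|\Delta\|_F\to\infty$. Convexity gives $\dot L_\lambda(\Delta)\ge L(\Delta)-L(0)$. So $\dot L_\lambda\ge1$ everywhere outside a sufficiently large ball. Integrating along rays, $L_\lambda(\Delta)\ge\ln\|\Delta\|_F-O(1)$ there.

(ii) Let $\hat\Delta$ be stationary. Take any $j\le q_0$ of its nonzero blocks that lie on or above the diagonal and outside $S\cup F(\hat\Delta)$. On each of them, $|\nabla L(\hat\Delta)-\nabla L(\Delta^*)|_e\ge\lambda/4$. Hence some symmetric $U$, supported on these blocks and their transposes and with $\|U\|_F=1$, satisfies
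$$\frac{\lambda\sqrt j}4\le\langle\nabla L(\hat\Delta)-\nabla L(\Delta^*),U\rangle\le4\|\hat\Delta-\Delta^*\|_{\Delta^*}\|U\|_{\Delta^*}\le\frac{C\kappa\sqrt s\,\lambda}\phi.$$
The second inequality uses (18). The third uses Lemma 5, (15) and Lemma 4(i). Thus $j\le C\kappa^2s/\phi^2\le q_0/4$, so there are at most $q_0/4$ such blocks in all. By Lemma 5, $\hat\Delta$ has at most $q_0/4+2s\le q_0/2$ nonzero blocks on or above the diagonal.

Now let $H=\hat\Delta-\hat\Delta'$ be the difference of two stationary points. Lemma 2(i) applies to $H$. By Lemma 5, the segment between the two points lies within $\frac12$ of $\Delta^*$ in $\|\cdot\|_{\Delta^*}$. Hence (18) and (26) give
$$\frac{\phi^2}{64}\|H\|_F^2\le\langle\nabla L(\hat\Delta)-\nabla L(\hat\Delta'),H\rangle\le\mu\|H\|_F^2.$$
Since $\mu\le c_0\phi^2$, we have $H=0$. $\blacksquare$

## Appendix C: Proof of Theorem 3

*A candidate on the true support.* Put $\zeta=\rho'(\beta/2)$. By (13), $\zeta\le\lambda/2$. Hence $\mu\beta\ge\lambda$, and so $\beta\ge2\lambda/\phi$.

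Define $\bar\rho$ by $\bar\rho(0)=0$ and $\bar\rho'=\min\{\rho',\zeta\}$. Let $\hat\Delta$ minimize $L(\Delta)+\sum_e\bar\rho(|\Delta|_e)$ over matrices supported on $S$; a minimizer exists by (23). Put $Y=\nabla L(\hat\Delta)$. Then $|Y|_e\le\zeta$ for $e\in S$.

*Linear expansion.* Fix $e=(k,\ell)$, and restrict all matrices to the nodes $A=T\cup\{k,\ell\}$. There $\hat\Sigma\succ0$. By Lemma 1(i) and (iii), the matrices $W_x=\hat\Sigma_x+Y$ and $W_y=\hat\Sigma_y-Y$ are positive definite, and $W_y^{-1}-W_x^{-1}=\hat\Delta$. For $z\in\{x,y\}$, define
$$\theta_z=\Sigma_z^{*1/2}W_z^{-1}\Sigma_z^{*1/2}-I,\qquad\tilde\theta_z=I-(I+\theta_z)^{-1},\qquad\xi_z=\Sigma_z^{*-1/2}\hat\Sigma_z\Sigma_z^{*-1/2}-I.$$
Regard $\theta,\tilde\theta,\xi$ as pairs of matrices, with the Frobenius norm. Define the linear map
$$\mathcal D\theta=\Sigma_y^{*-1/2}\theta_y\Sigma_y^{*-1/2}-\Sigma_x^{*-1/2}\theta_x\Sigma_x^{*-1/2},$$
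whose norm is at most $\sqrt2/\phi$. By (14) and the definitions,
$$\mathcal D\theta=\hat\Delta-\Delta^*,\qquad\xi+\tilde\theta=\mathcal D^\top Y.\tag{27}$$

Let $\mathcal M$ be the deterministic space of pairs whose image under $\mathcal D$ is supported on $S$. Let $\Pi$ be the orthogonal projector onto it. Then $\theta\in\mathcal M$, and $\Pi\mathcal D^\top Y=\Pi\mathcal D^\top Y_S$ has norm at most $\sqrt{2s}\,\zeta/\phi$. Put
$$\delta=\|\xi\|_F+\sqrt{2s}\,\zeta/\phi,\qquad r_0=\|\xi\|_F^2+\sqrt s\,\zeta/\phi.$$
By (20), w.h.p. $\|\xi\|_F^2\le C(m^2t^2+\ln p)/n$ for all $e$. Conditions (10) and (13) then give $r_0\le(C/C_0+c_0)\lambda$ and $\delta\le\frac14$.

Take the inner product of the second equation in (27) with $\theta$. This gives
$$\frac{\|\theta\|_F^2}{1+\|\theta\|_F}\le\langle\tilde\theta,\theta\rangle\le\delta\|\theta\|_F.$$
Thus $\|\theta\|_F\le4\delta/3\le\frac13$, and $\|\tilde\theta-\theta\|_F\le\frac32\|\theta\|_F^2\le Cr_0$. Applying $\Pi$ to the same equation yields
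$$\theta=-\Pi\xi+O(r_0),\qquad\xi+\tilde\theta=(I-\Pi)\xi+O(r_0),\tag{28}$$
with errors in Frobenius norm.

*Support recovery.* By (27), $Y^{(e)}$ is a block of $\Sigma_y^{*1/2}(\xi_y+\tilde\theta_y)\Sigma_y^{*1/2}$. By (7), this is a linear function of $\xi+\tilde\theta$ of norm at most one. Likewise, $(\hat\Delta-\Delta^*)^{(e)}$ is a linear function of $\theta$ of norm at most $\sqrt2/\phi$. Apply (20) to the linear terms in (28). W.h.p., for all $e$,
$$\max\big\{|Y|_e,\ \phi|\hat\Delta-\Delta^*|_e\big\}\le C\sqrt{(m^2+\ln p)/n}+Cr_0\le\lambda/4.$$
Hence $|\hat\Delta|_e\ge\beta/2$ on $S$, where $\bar\rho'$ and $\rho'$ agree, and $|Y|_e<\lambda$ off $S$. So $\hat\Delta$ is a stationary point of $L_\lambda$ with support $S$. It is regular, and Lemma 5 applies to it.

*Contraction and uniqueness.* We return to full-size matrices. Let $\|\bar\Delta-\hat\Delta\|_F\le C\sqrt s\,\lambda/\phi^2$. By Theorem 1 and Lemma 5, this includes the lasso solution and all regular stationary points. Put $w_e=\rho'(|\bar\Delta|_e)$, $\hat w_e=\rho'(|\hat\Delta|_e)$ and $g=\|w-\hat w\|_2$. Then
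$$g\le\mu\|\bar\Delta-\hat\Delta\|_F\le\tfrac12\sqrt s\,\lambda.$$
Since $\hat w_e=\lambda$ off $S$, at most $s$ of the weights $w_e$ off $S$ are below $\lambda/2$. By (23), the function $L(\Delta)+\sum_ew_e|\Delta|_e$ has a minimizer. Let $\Delta^+$ be any minimizer and put $H=\Delta^+-\hat\Delta$.

Consider $\langle\nabla L(\Delta^+)-\nabla L(\hat\Delta),H\rangle$ block by block. By (26), a block in $S$ contributes at most $|w_e-\hat w_e|\,|H|_e$. A block off $S$ contributes at most
$$(\lambda/4-w_e)|H|_e=\big(|w_e-\hat w_e|-3\lambda/4\big)|H|_e.$$
So (19) holds with $\Delta^\circ=\hat\Delta$ and $F=S$. Lemma 3 gives
$$\|\Delta^+-\hat\Delta\|_F\le512g/\phi^2\le\tfrac12\|\bar\Delta-\hat\Delta\|_F.$$
Iterating from $\Delta_1$ completes (i).

A stationary point minimizes its own weighted problem. Hence every regular stationary point equals $\hat\Delta$. Under (12), Appendix B shows that all stationary points are regular and that $L_\lambda$ is coercive. Together with Sec. III-B, this proves (ii).

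*Efficiency.* Use the expansion with $e\in S$, so that $A=T$. Put $v=\Pi\mathcal D^\top U$. It is nonzero, because $\mathcal D$ maps $\mathcal M$ onto the symmetric matrices supported on $S$. By (27) and (28),
$$\langle U,\hat\Delta-\Delta^*\rangle=\langle v,\theta\rangle=-\langle v,\xi\rangle+O(\|v\|_F\,r_0).$$
Since $\mathbb E\|\xi\|_F^2\le Cm^2t^2/n$, the assumptions of (iii) give $\sqrt n\,r_0\to0$ in probability. The term $\langle v,\xi\rangle$ is an average of $n$ i.i.d. centered Gaussian quadratic forms, each of variance $2\|v\|_F^2$. Such forms have kurtosis at most $15$, so Lyapunov's central limit theorem applies.

It remains to identify the variance. When $S$ is known, the two populations share the conditional law of the nodes outside $T$ given those in $T$. The parameters of that law vary independently of the two marginal laws on $T$, and the likelihood factors accordingly. The marginal laws are parametrized by $\theta\in\mathcal M$, with Fisher information $\frac n2I$ at the true value $\theta=0$. The gradient of $\langle U,\Delta\rangle$ in these coordinates is $v$. Hence $\mathrm{CR}(U)=2\|v\|_F^2/n$, which proves (iii). $\blacksquare$
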